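# The Value of Few Instruments for Nonlinear Cause-Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

With fewer instruments than treatments, a linear instrumental variable (IV) model identifies only a projection of the causal effect. We study the nonlinear model in which the shift caused by a binary instrument depends smoothly on the state of the unit. The first stage is invertible and is known or estimated separately, confounding enters the outcome additively, and there are $d\ge2$ treatments. We prove three results. First, two generic instruments at a small dose determine the causal function on a compact interior region, up to a constant and stably in $L^2$. Second, for comparing the cells of a fine partition, no sequential design with $T$ distinct experiments has asymptotic efficiency above $(T-2)/(T-1)$ relative to direct intervention on the treatment. Generic known instruments attain this value, per unit falling in the region, as the dose tends to zero. The value does not depend on $d$. Third, for a baseline distribution spread over a ball, three known random affine instruments at a suitable dose learn any finite class of bounded causal functions, up to a constant. The sample size exceeds the usual regression bound by a factor polynomial in $d$.

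## 1 Introduction

**Motivation.** A laboratory studying how a microbiome or an expression profile $X\in\mathbb R^d$ affects an outcome $Y$ can rarely set $X$. It can administer a few drugs, which move $X$ but leave the confounding in place. Ailer et al. (2023) analyze this situation in the linear model. There, $m$ instruments reveal the projection of the effect onto a subspace of dimension at most $m$, and separate experiments combine by taking spans. They ask how much a bounded number of experiments can reveal about a high-dimensional effect, and they leave the nonlinear version of their instrumented subspace open.

The ceiling of $m$ dimensions rests on the assumption that a drug shifts every unit by the same vector. Such shifts commute. When the shift depends on the state of the unit, the first-stage maps typically do not commute, and chains of comparisons between three experiments reach every direction. No unit has to receive drugs in sequence, because the chains are formed in the analysis from different units.

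**Main goal and contributions.** We ask: *what is a bounded number of indirect experiments worth, measured against direct randomization of the whole treatment?* Throughout, the outcome error is additive and the first stage is invertible. The positive results need $d\ge2$.

- We prove a spectral gap for two generic instruments at every small dose (Theorem 2). With a sufficiently accurate first stage, three experiments then estimate the causal function on a compact interior region, up to a constant, at the rate of unconfounded regression (Corollary 4).
- We find the exact asymptotic efficiency for comparing the cells of a fine partition. With $T$ distinct experiments, the control included, it is at most $(T-2)/(T-1)$. This holds for every finite library of bi-Lipschitz first stages and every sequential selection rule (Theorem 5). For generic known instruments, equal allocation attains the bound in the small-dose limit, counting the units in the region studied (Corollary 7). In this sense two drugs and a control are worth half of a direct experiment, in every dimension.
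- For two linear instruments and one shift we bound the gap on a ball by a polynomial in $d$ and a condition number. The condition number is itself polynomial in $d$ with high probability for random instruments (Theorem 8). For a known first stage this gives a finite-sample guarantee for every finite class of bounded functions (Corollary 9).

**Related work.** Underspecified IV models have been approached through sparsity (Pfister and Peters, 2022), independence restrictions (Saengkyongam et al., 2022), and sequentially tightened bounds on a query (Ailer et al., 2024). Chandak et al. (2024) adapt the distribution of the instrument to reduce variance. Nonparametric IV regression is in general ill posed (Newey and Powell, 2003), also with independent discrete instruments (Centorrino et al., 2019). We use the stronger control function structure of Newey et al. (1999).

The closest causal results are those of Torgovitsky (2015) and D'Haultfœuille and Février (2015). They obtain identification from discrete instruments by following orbits of the first stage, and the idea of chaining comparisons is theirs. Gunsilius (2026) treats multivariate treatments with a cyclically monotone first stage. These works allow nonseparable outcomes and concern identification. Our subject is stability, efficiency and the dependence on dimension.

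Spectral gaps that come from moving frequency directions go back to Margulis (1973). Bourgain and Yehudayoff (2013) and Boutonnet et al. (2017) prove local gaps for elements of Lie groups with algebraic entries. DeWitt and Dolgopyat (2025) use pseudodifferential operators to obtain essential gaps for volume-preserving maps that are coexpanding on average. Theorem 2 also uses such operators, in a positive commutator argument. It needs only two maps, and no invariant measure or arithmetic condition.

The link between variances and electrical resistances, and its use for efficiency bounds, is classical for finite block designs (Tjur, 1991; Bailey and Cameron, 2011). Our constant is the normalized resistance of the $T$-regular tree. Section 4 adapts the Dirichlet and Thomson principles (Lyons and Peres, 2016) to a continuum of treatments and to sequential designs.

## 2 Background and Problem Setting

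We consider the model
$$X=\Phi_Z(W):=W+\tau\sum_{j=1}^m Z_j\,\alpha_j(W),\qquad Y=f(X)+\epsilon_Y,\qquad Z\perp\!\!\!\perp (W,\epsilon_Y).\tag{1}$$
Each value $z\in\{0,1\}^m$ of $Z$ is an *experiment*, and $z=0$ is the control. The *baseline* $W\in\mathbb R^d$ is the treatment that the unit would have under the control. It need not be independent of $\epsilon_Y$, and we put $g(w)=\mathbb E[\epsilon_Y\mid W=w]$. The vector fields $\alpha_j$ are smooth and Lipschitz. The *dose* $\tau>0$ satisfies $\tau\sum_j\mathrm{Lip}(\alpha_j)\le1/2$, so each $\Phi_z$ is a diffeomorphism. Constant $\alpha_j$ and linear $f$ give the model of Ailer et al. (2023).

Fix a bounded connected open set $\Omega$ on which $W$ has a positive, locally Lipschitz density $p$. By the *first stage* we mean the maps $\Phi_z$ together with $p$. If the $\alpha_j$ are gradients, as constant fields are, then $\Phi_z$ is the optimal transport map between the laws of $X$ under $0$ and under $z$. In that case the first stage is identified without outcome data.

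We write $\Phi_j$ for the map of instrument $j$ alone, $\Delta_jh=h\circ\Phi_j-h$, and $\|h\|_E$ for the Lebesgue $L^2$ norm on $E$. In Sections 3 and 4, constants $C$ may depend on $d$, $\alpha$, $p$, the noise level and the compact sets involved. They do not depend on the dose, the sample size or the number of estimated coefficients.

**The instrumented subspace.** Given the first stage, we recover $W=\Phi_Z^{-1}(X)$, and
$$\mathbb E[Y\mid W=w,Z=z]=f(\Phi_zw)+g(w).\tag{2}$$
Comparison with the control identifies $f\circ\Phi_z-f$. Conversely, suppose $h\circ\Phi_z=h$ for all experiments in use. Then replacing $(f,\epsilon_Y)$ by $(f+h,\epsilon_Y-h(W))$ leaves the data unchanged. So $f$ is identified modulo invariant functions, and the nonlinear instrumented subspace consists of the contrasts that vanish on these functions. For constant $\alpha_j$, every function of the component of $x$ orthogonal to their span is invariant.

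**The comparison graph.** Let $\mathcal Z$ be a set of experiments. Take two copies of $\mathbb R^d$, the baseline vertices and the treatment vertices. For each $z\in\mathcal Z$, join the baseline $w$ to the treatment $\Phi_zw$ by an edge labeled $z$. By (2), each unit measures one edge.

Every vertex meets exactly one edge of each label. A *word* $\gamma$ is a finite sequence of labels in which neighbors differ, and $|\gamma|$ is its length. It defines a non-backtracking walk from any vertex $y$, whose endpoint we call $\gamma y$.

**Generic instruments.** Let $\mathfrak g$ be the Lie algebra generated by $\alpha_1,\alpha_2$. We use three conditions.

- **(G1)** $\{v(x):v\in\mathfrak g\}=\mathbb R^d$ at every $x\in\Omega$.
- **(G2)** $\{(v(x_0),Dv(x_0)):v\in\mathfrak g\}=\mathbb R^d\times\mathbb R^{d\times d}$ at some $x_0\in\Omega$.
- **(G3)** For every small $\tau$ and $\mathcal Z=\{0,1\}^m$, almost no treatment vertex lies on a cycle whose baseline vertices are all in $\Omega$.

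**Proposition 1.** *Let $d,m\ge2$ and let $\alpha^0_1,\dots,\alpha^0_m$ be any smooth Lipschitz fields. Let $\zeta$ be smooth, compactly supported and positive on $\Omega$. Put*
$$\alpha_j=\alpha_j^0+\sum_{\nu\in\mathbb N_0^d}c_\nu\,\xi_{j\nu}\,\nabla(\zeta x^\nu),$$
*where the $\xi_{j\nu}$ are independent and uniform on $[-1,1]$, and the $c_\nu>0$ satisfy $\sum_\nu c_\nu\|\zeta x^\nu\|_{C^k}<\infty$ for all $k$. Then (G1)–(G3) hold almost surely.*

The proof is in Appendix A. The perturbation can be arbitrarily small, and it takes gradients to gradients.

## 3 Nonlinear IV Estimates from Two Instruments

### 3.1 Stable Identification

The following inequality says that a function which barely changes under two instruments is nearly constant. It requires no smoothness of the function.

**Theorem 2.** *Let $d\ge2$ and assume (G1) and (G2). For every compact $K\subset\Omega$ there are a compact $K'\subset\Omega$ and $C,\tau_0>0$ such that, for all $\tau\le\tau_0$ and $h\in L^2_{\rm loc}(\mathbb R^d)$,*
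$$\inf_{c\in\mathbb R}\|h-c\|_K\le\frac C\tau\big(\|\Delta_1h\|_{K'}+\|\Delta_2h\|_{K'}\big).\tag{3}$$
*The same inequality holds when $\alpha$ is replaced by any smooth $\hat\alpha$ with $\|\hat\alpha-\alpha\|_{C^1}\le\tau_0$.*

*Proof.* In this proof $\Phi_j$ and $\Delta_j$ are built from $\hat\alpha$, and $\eta=\|\hat\alpha-\alpha\|_{C^1}$.

*Step 1: an operator identity.* By (G2) there are iterated brackets $v^1,\dots,v^{d+d^2}$ of $\alpha_1,\alpha_2$ such that the pairs $(v^i(x),Dv^i(x))$ form a basis for all $x$ in a ball $\omega\Subset\Omega$ around $x_0$. Hence there are smooth functions $c_i^{kl}$ on $\omega$ with
$$\sum_ic_i^{kl}v^i=0,\qquad\sum_ic_i^{kl}Dv^i=E_{kl},\tag{4}$$
where $E_{kl}$ is a matrix unit. Fix $\chi\in C_c^\infty(\omega)$ equal to one on a ball $\omega_0$ around $x_0$.

Let $\Psi$ be the space of classical pseudodifferential operators of order zero whose kernels have compact support in $\omega\times\omega$. For a field $v$, put $V=v\cdot\nabla$ and
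$$\delta_vB=BV+V^*B=[B,V]-(\operatorname{div}v)B .$$
The map $\delta_v$ preserves $\Psi$. If $B$ has principal symbol $a(x,\xi)$, then $\delta_vB$ has principal symbol
$$-\operatorname{div}_x(av)+\sum_{k,l}(\partial_lv_k)\,\xi_k\,\partial_{\xi_l}a.$$
Choose $A_i\in\Psi$ with principal symbol $\chi^2\sum_{k,l}c_i^{kl}\xi_k\xi_l/|\xi|^2$. By (4), the divergence terms cancel in $\sum_i\delta_{v^i}A_i$, whose principal symbol is therefore
$$\chi^2\sum_{k,l}\xi_k\,\partial_{\xi_l}\frac{\xi_k\xi_l}{|\xi|^2}=(d-1)\chi^2 .$$
Expanding the definition gives $\delta_{[v,v']}=\delta_{v'}\delta_v-\delta_v\delta_{v'}$. By induction on the length of the bracket, $\delta_{v^i}\Psi\subset\delta_{\alpha_1}\Psi+\delta_{\alpha_2}\Psi$. Since $d\ge2$, we obtain $B_1,B_2\in\Psi$ with
$$\delta_{\alpha_1}B_1+\delta_{\alpha_2}B_2=\chi^2+R.\tag{5}$$
The remainder $R$ has order $-1$ and is compact on $L^2(\omega)$.

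*Step 2: positive doses.* For a pseudodifferential operator $P$ of order one, $\|[P,a]\|_{L^2\to L^2}\le C_P\|a\|_{C^1}$ for every function $a(x)$ (Coifman and Meyer, 1978). Since
$$\delta_vB=\sum_k\big([B\partial_k,v_k]+v_k[B,\partial_k]\big)-B\operatorname{div}v-(\operatorname{div}v)B,$$
we have $\|\delta_vB\|\le C_B\|v\|_{C^1(\omega)}$ for $B\in\Psi$.

Let $h$ be smooth. For $0\le t\le\tau$ put $G_t=\mathrm{id}+t\hat\alpha_j$ and $h_t=h\circ G_\tau\circ G_t^{-1}$. Then $h_0=h\circ\Phi_j$, $h_\tau=h$, and $\partial_th_t=-v_t\cdot\nabla h_t$ with $v_t=\hat\alpha_j\circ G_t^{-1}$. Thus
$$\tfrac{d}{dt}\langle Bh_t,h_t\rangle=-\langle(\delta_{v_t}B)h_t,h_t\rangle.\tag{6}$$
We have $\|v_t-\alpha_j\|_{C^1(\omega)}\le C(\tau+\eta)$. For small $\tau$, the norm of $h_t$ on the support of $B_j$ is at most $2\|h\|_\omega$. Integrating (6), first for $B=B_j$ and then for $B=\delta_{\alpha_j}B_j$, gives
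$$\big|\langle B_jh_0,h_0\rangle-\langle B_jh,h\rangle-\tau\langle(\delta_{\alpha_j}B_j)h,h\rangle\big|\le C\tau(\tau+\eta)\|h\|_\omega^2 .$$
The first two terms differ by at most $C\|\Delta_jh\|_\omega\|h\|_\omega$. With (5) we get
$$\|h\|_{\omega_0}^2\le\frac C\tau\sum_j\|\Delta_jh\|_\omega\|h\|_\omega+|\langle Rh,h\rangle|+C(\tau+\eta)\|h\|_\omega^2.\tag{7}$$
By density, (7) holds for all $h\in L^2_{\rm loc}$.

*Step 3: moving the estimate.* Enlarge $K$ so that it contains $\omega$. By (G1) and the Chow–Rashevskii theorem, each $x\in K$ is joined to $x_0$ inside $\Omega$ by finitely many integral curves of $\pm\alpha_1,\pm\alpha_2$. Replace a piece of duration $t$ by $\lfloor t/\tau\rfloor$ iterates of the corresponding $\Phi_j^{\pm1}$. This is an Euler scheme with $O(1/\tau)$ steps and global error $O(\tau+\eta)$.

So there is a ball around $x$ which, for all small $\tau$ and $\eta$, is carried into $\omega_0$ while staying in a fixed compact subset of $\Omega$. The Jacobians of all partial compositions, and their reciprocals, are at most $(1+C\tau)^{C/\tau}\le C$. Telescope along the steps, and cover $K$ by finitely many such balls. For a compact $K'$ with $K\subset K'\subset\Omega$ this gives
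$$\|h\|_K\le C\|h\|_{\omega_0}+\frac C\tau\sum_j\|\Delta_jh\|_{K'}.\tag{8}$$

*Step 4: compactness.* Suppose the theorem fails for this $K'$. Then there are $\tau_n,\eta_n\to0$ and $h_n$ with
$$\int_\omega h_n=0,\qquad\|h_n\|_K=1,\qquad\tau_n^{-1}\|\Delta_jh_n\|_{K'}\to0\quad(j=1,2).$$
Pass to a weak limit $h$ in $L^2(\omega)$. For $\phi\in C_c^\infty(\omega)$,
$$\frac1{\tau_n}\int\phi\,\Delta_jh_n=\int h_n\,\frac{(\phi\circ\Phi_j^{-1})\det D\Phi_j^{-1}-\phi}{\tau_n}\longrightarrow-\int h\operatorname{div}(\phi\alpha_j),$$
because the quotient converges uniformly. The left side tends to zero, so $\alpha_j\cdot\nabla h=0$ in distributions. All brackets then annihilate $h$. By (G1), $h$ is constant on $\omega$, and hence zero. Compactness gives $Rh_n\to0$. Now (7) and (8) force $\|h_n\|_K\to0$, a contradiction. ∎

### 3.2 Combined Estimator

Assume $d\ge2$, (G1) and (G2). Let $\mathcal Z$ consist of $T\ge3$ experiments, among them the control and each of the first two instruments alone. Fix a compact $K\subset\Omega$ and a compact neighborhood $K_1\subset\Omega$ of $K$. Let $K'\supset K_1$ be given by Theorem 2 for $K_1$. Any larger compact subset of $\Omega$ also works.

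We condition on preliminary estimates from independent data: smooth fields $\hat\alpha$ with maps $\hat\Phi_z$, a density $\hat p$, and a regression estimate $\hat\mu$ of $\mu(x,z)=\mathbb E[Y\mid X=x,Z=z]$ with $|\hat\mu|\le2$. Their errors are
$$\eta=\|\hat\alpha-\alpha\|_{C^1}+\sup_{K'}|\hat p-p|,\qquad\rho=\sup_{w\in K',\,z\in\mathcal Z}|(\hat\mu-\mu)(\hat\Phi_zw,z)|.$$
The estimator uses $\hat\alpha$ only on $K'$. Accuracy on a neighborhood of $K'$ therefore suffices, since the analysis can splice $\hat\alpha$ with $\alpha$ elsewhere.

A *contrast* is a function $\phi\in L^2(K_1)$ with integral zero. A *weight* for $\phi$ is a function $u\in L^2(K'\times\mathcal Z)$, extended by zero, such that
$$\sum_zu(w,z)=0,\qquad\sum_z\int u(w,z)\,h(\hat\Phi_zw)\,dw=\int\phi h\quad\text{for all }h\in L^2_{\rm loc}.\tag{9}$$
In (2), the first condition removes $g$ and the second extracts $\int\phi f$.

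For small $\tau$ and $\eta$, Theorem 2 shows that the linear map $(h\circ\hat\Phi_j-h)_{j=1,2}\mapsto\int\phi h$ is well defined on a subspace of $L^2(K')^2$, with norm at most $C\|\phi\|/\tau$. Its Riesz representer $(u_1,u_2)$, completed by $-u_1-u_2$ in the control, is a weight. Let $u_\phi$ be the weight that minimizes
$$\|u\|_*^2=T\sum_z\int u(w,z)^2/\hat p(w)\,dw.$$
Then $u_\phi$ is linear in $\phi$, and
$$\|u_\phi\|_*\le C\|\phi\|/\tau.\tag{10}$$
Draw $n$ independent units with $Z$ uniform on $\mathcal Z$, put $\hat W_i=\hat\Phi_{Z_i}^{-1}X_i$, and define
$$\hat\theta(\phi)=\sum_z\int u_\phi(w,z)\,\hat\mu(\hat\Phi_zw,z)\,dw+\frac Tn\sum_{i=1}^n\frac{u_\phi(\hat W_i,Z_i)}{\hat p(\hat W_i)}\big(Y_i-\hat\mu(X_i,Z_i)\big).\tag{11}$$
This has the augmented weighting form of Robins et al. (1994).

**Proposition 3.** *In this setting, let $|f|,|g|\le1$, let $g$ be 1-Lipschitz, and let $\operatorname{Var}(\epsilon_Y\mid W)\le\sigma^2$. For small $\tau$ and $\eta$ there is a function $e$ with $|e|\le C\eta$ such that, for every contrast $\phi$,*
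$$\mathbb E\,\hat\theta(\phi)=\int\phi f+\sum_z\int u_\phi\,e\,dw,\qquad\operatorname{Var}\hat\theta(\phi)\le(1+C\eta)\frac{\sigma^2+\rho^2}{n}\|u_\phi\|_*^2 .$$

*Proof.* The map $G_z=\Phi_z^{-1}\circ\hat\Phi_z$ is within $C\eta$ of the identity in $C^1(K')$. Given $Z=z$, the density of $\hat W$ on $K'$ is therefore
$$q_z=(p\circ G_z)\det DG_z=(1+O(\eta))\,\hat p.$$
The mean of (11) is $\sum_z\int u_\phi\,[\hat\mu+(q_z/\hat p)(\mu-\hat\mu)]\,dw$, with $\mu$ and $\hat\mu$ evaluated at $(\hat\Phi_zw,z)$. There $\mu=f(\hat\Phi_zw)+g(G_zw)$. The bracket thus equals $f(\hat\Phi_zw)+g(w)+O(\eta)$, and (9) gives the first claim.

For the second, bound the variance of each summand by its second moment, and use $\mathbb E[(Y-\hat\mu)^2\mid X,Z]\le\sigma^2+\rho^2$ when $\hat W\in K'$. ∎

**Corollary 4.** *In the setting of Proposition 3, let $\phi_1,\dots,\phi_M$ be orthonormal contrasts supported in $K$, and let $\Pi$ project onto their span. Then $\hat f=\sum_k\hat\theta(\phi_k)\phi_k$ satisfies*
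$$\mathbb E\|\hat f-\Pi f\|_K^2\le C\tau^{-2}\big(M/n+\eta^2\big).$$
*Suppose also that $K$ is a cube, $f$ is $s$-Hölder, the dose is fixed and $\eta=O_P(n^{-s/(2s+d)})$. Then a suitable basis gives $\inf_c\|\hat f-f-c\|_K^2=O_P(n^{-2s/(2s+d)})$.*

*Proof.* By (10) and $\rho\le4$, each variance is at most $C/(n\tau^2)$. The bias is a linear functional of $\phi$ of norm at most $C\eta/\tau$. By Bessel's inequality the squared biases sum to at most $C\eta^2/\tau^2$. For the last claim, use piecewise polynomials with $M\asymp n^{d/(2s+d)}$. ∎

This is the optimal rate of unconfounded regression (Stone, 1982).

The condition on $\eta$ can be met with an unknown first stage. Let $p$ be supported on the unit cube and bounded above and below there. Consider gradients of uniformly convex functions that lie in a given $C^k$ ball and map the cube onto itself. Hütter and Rigollet (2021, Theorem 2) estimate such a map from unpaired samples with mean squared $L^2$ error $O(n^{-2k/(2k-2+d)}\log^2n)$. Now let $p$ be smooth, and let the $\alpha_j$ be smooth gradients supported in the cube, with known bounds on their derivatives. Replace the estimate by a nearly closest smooth map in the $C^k$ ball, and interpolate between $L^2$ and $C^k$ with $k$ large. Together with a kernel estimate of $p$, this gives $\eta=O_P(n^{-1/2+\varepsilon})$ for any $\varepsilon>0$.

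## 4 Sequential Selection of Experiments

We now determine what a budget of $T$ experiments is worth. Split $K$ into Borel cells $Q_1,\dots,Q_M$ of positive volume. Put $\phi_i=\mathbf 1_{Q_i}/|Q_i|$ and $\bar\phi=M^{-1}\sum_i\phi_i$. The targets are the causal contrasts $\theta_i=\int(\phi_i-\bar\phi)f$. The loss is $M^{-1}\sum_i(\hat\theta_i-\theta_i)^2$, the A-criterion of experimental design.

An unconfounded experiment with noise variance $\sigma^2>0$ that places $n/M$ units directly in each small cell has risk about $\sigma^2M/n$. This is our benchmark.

Let $\mathcal P$ be the class of models in which $f$ and $g$ are 1-Lipschitz and bounded by one, and $\operatorname{Var}(\epsilon_Y\mid W)\le\sigma^2$. A *sequential design* assigns each new unit an experiment from a finite library, using past data and independent randomization. It may use at most $T$ distinct experiments in total, and it may choose them adaptively. Let $R_T(n,M)$ be the minimax risk over $\mathcal P$, minimized over all such designs and all estimators, when the first stage is known.

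### 4.1 A Limit for Every Design

**Theorem 5.** *Let $d\ge1$ and $T\ge2$. Let the library be any finite family of at least $T$ bi-Lipschitz bijections $\Phi_z$ of $\mathbb R^d$, with $X=\Phi_Z(W)$. For every partition and every integer $L\ge1$,*
$$\liminf_{n\to\infty}\frac{nR_T(n,M)}{\sigma^2M}\ge\Big(1-\frac{T^L}M\Big)_+^2\ \sum_{k=0}^{L-1}(T-1)^{-k}.$$
*As $M\to\infty$, the lower limit of the left side is thus at least $(T-1)/(T-2)$. It is infinite when $T=2$.*

*Proof.* Put $N=T-1$ and $\mathcal E=(\sum_{k<L}N^{-k})^{-1}$. Define $a_k=0$ for $k\ge L$ and $a_k-a_{k+1}=\mathcal EN^{-k}$ for $k<L$, so that $a_0=1$. By inner regularity, there are Lipschitz functions $\psi_i:\mathbb R^d\to[0,1]$ with disjoint supports and $\int\phi_i\psi_i\ge1-\varepsilon$. We view them as functions of the treatment vertices, and set them to zero on baseline vertices.

*Step 1: perturbations that are hard to detect.* Fix a set $\mathcal Z$ of $T$ experiments. On its comparison graph define
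$$F_i(y)=\max_\gamma\,a_{|\gamma|}\,\psi_i(\gamma y).$$
These functions are bounded and Lipschitz on each copy of $\mathbb R^d$. Also $\sum_iF_i\le T^L$, because there are at most $T^L$ words shorter than $L$. We claim that every edge, with treatment endpoint $x$ and baseline endpoint $w$, satisfies
$$\sum_{i=1}^M\big(F_i(x)-F_i(w)\big)^2\le\mathcal E.\tag{12}$$

Let the edge have label $z$, and suppose $F_i(y)>F_i(y')$, where $\{y,y'\}=\{x,w\}$. Let $\gamma$, of length $k$, attain the maximum in $F_i(y)$. It cannot begin with $z$, since deleting that letter would give $F_i(y')\ge F_i(y)$. So $z$ followed by $\gamma$ is a word, and it leads from $y'$ to $\gamma y$. Hence
$$0<F_i(y)-F_i(y')\le(a_k-a_{k+1})\,\psi_i(\gamma y).$$
In particular $\gamma y$ is a treatment vertex, so the parity of $k$ determines $y$. As the supports of the $\psi_i$ are disjoint, $\gamma$ then determines $i$. There are $N^k$ words of length $k$ that do not begin with $z$. The sum in (12) is therefore at most $\sum_kN^k(a_k-a_{k+1})^2=\mathcal E$.

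*Step 2: a Gaussian prior.* Write $F_{\mathcal Z,i}$ to show the dependence on $\mathcal Z$. For every set $\mathcal Z$ of $T$ experiments and every $i$, draw independent centered normal coefficients $t_{\mathcal Z,i}$ of variance $n^{-1/2}$. Let $f=\sum t_{\mathcal Z,i}F_{\mathcal Z,i}$ on treatments and $g=-\sum t_{\mathcal Z,i}F_{\mathcal Z,i}$ on baselines. Let $\epsilon_Y-g(W)$ be independent $\mathcal N(0,\sigma^2)$ noise.

This is a Gaussian linear model in which unit $s$ has regressor $v_s=(F_{\mathcal Z,i}(X_s)-F_{\mathcal Z,i}(W_s))_{\mathcal Z,i}$. The assignment probabilities and the law of $W$ do not depend on the coefficients. So under any sequential design the posterior is Gaussian, with precision
$$J=\sqrt n\,I+\sigma^{-2}\sum_sv_sv_s^\top.$$

Given the data, let $\mathcal Z$ contain the experiments that were used. Let $J_i$ be the diagonal entry of $J$ at $(\mathcal Z,i)$, and let $\ell_i=\int(\phi_i-\bar\phi)F_{\mathcal Z,i}$ be the coefficient of $t_{\mathcal Z,i}$ in $\theta_i$. By Cauchy–Schwarz, the posterior variance of $\theta_i$ is at least $\ell_i^2/J_i$. Step 1 gives
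$$\sum_i\ell_i\ge M(1-\varepsilon)-T^L,\qquad\sum_iJ_i\le M\sqrt n+n\mathcal E/\sigma^2.$$
By Cauchy–Schwarz again, the Bayes risk is at least
$$\frac{\big(M(1-\varepsilon)-T^L\big)_+^2}{M\big(M\sqrt n+n\mathcal E/\sigma^2\big)}.\tag{13}$$
On $\mathcal P$ we have $|\theta_i|\le2$, so estimators may be clipped to $[-2,2]$. The prior probability of leaving $\mathcal P$ is $O(e^{-c\sqrt n})$, and this event contributes $o(1/n)$ to the Bayes risk. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### 4.2 Attaining the Limit

**Theorem 6.** *Let $d\ge2$, assume (G1)–(G3), and let $\mathcal Z$ be as in Section 3.2. Let $\pi=\mathbb P(W\in K)>0$. Suppose each cell has baseline probability $\pi/M$, and the largest cell diameter tends to zero as $M\to\infty$. For each small fixed $\tau$, and for small $\eta$, the estimates $\hat\theta(\phi_i-\bar\phi)$ have risk at most*
$$\Big(\frac{T-1}{T-2}+C\tau+o(1)\Big)\frac{(\sigma^2+\rho^2)M}{\pi n}+\frac{C\eta^2}{\tau^2}.$$
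*Here $o(1)$ tends to zero as $M\to\infty$ and $\eta\to0$, uniformly in $n$, in $\hat\mu$ and over $\mathcal P$.*

*Proof.* We spread each cell along a tree and use Theorem 2 to absorb what remains at the leaves. Put $N=T-1$, and let $L$ be the least even integer with $2^{-L}\le\tau^4$. For small $\tau$, all walks of length at most $L$ from $K$ stay in $K_1$, and $L\tau\le1$. Note that $\|\phi_i\|^2\le CM$, that $\|\bar\phi\|\le C$, and that $\int\phi_i^2/p=(1+o(1))M/\pi$.

*Step 1: most cells see a tree.* Call $Q_i$ *good* if the vertex sets $\gamma Q_i$ with $|\gamma|\le L$ are pairwise disjoint in the graph of the estimated maps.

In the true graph, suppose two such words lead from $x\in K$ to the same vertex. Then their walks contain a cycle. By (G3) this happens only for a null set of $x$. So the least distance $s(x)$ between endpoints of distinct words in the same copy of $\mathbb R^d$ is positive almost everywhere. A cell is good if it contains a point with $s(x)>C_\tau(\eta+\operatorname{diam}Q_i)$, where $C_\tau$ may depend on the dose. The cells have equal probability, so the proportion of bad cells tends to zero.

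*Step 2: a weight for a good cell.* We use the estimated maps from now on. For a word $\gamma$ of length $k\in\{1,\dots,L\}$, let $z_\gamma$ be its last label. Let $w_\gamma(x)$ be the baseline endpoint of the last edge of its walk from $x$. Write $G_*\phi$ for the density of the image of $\phi\,dx$ under a map $G$. Put
$$u(\cdot,z)=\sum_{1\le|\gamma|\le L,\ z_\gamma=z}\frac{(-1)^{|\gamma|-1}}{TN^{|\gamma|-1}}\,(w_\gamma)_*\phi_i,\qquad\psi=\frac1{TN^{L-1}}\sum_{|\gamma|=L}\gamma_*\phi_i .$$
The $T$ coefficients at the root sum to one. At each interior vertex, the coefficient of the incoming edge cancels those of the $N$ outgoing edges. The leaves are treatment vertices because $L$ is even. Hence $u$ is a weight for $\phi_i-\psi$.

Along $k$ steps, the Jacobian and the density $p$ change by a factor at most $e^{Ck\tau}$. There are $TN^{k-1}$ words of length $k$, and the terms of $u$ have disjoint supports because the cell is good. Therefore
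$$\|u\|_*^2\le(1+C\eta)\sum_{k=1}^LN^{1-k}e^{Ck\tau}\int\frac{\phi_i^2}p\le\Big(\frac N{N-1}+C\tau+o(1)\Big)\frac M\pi .$$
Disjointness also gives $\|\psi\|^2\le C2^{-L}M\le C\tau^4M$. By (10), the contrast $\psi-\bar\phi$ has a weight of norm at most $C\tau\sqrt M+C/\tau$. Adding the two weights and using minimality,
$$\|u_{\phi_i-\bar\phi}\|_*^2\le\Big(\frac N{N-1}+C\tau+o(1)\Big)\frac M\pi .$$

*Step 3: the risk.* For bad cells, (10) gives the bound $CM/\tau^2$. They contribute $o(M)$ to the average over cells. Proposition 3 now gives the variance term.

For any unit vector $t\in\mathbb R^M$ we have $\|\sum_it_i(\phi_i-\bar\phi)\|\le C\sqrt M$. By (10) and Proposition 3, the vector of biases thus has length at most $C\sqrt M\eta/\tau$. This gives the last term. ∎

The error of the first stage is negligible in this bound once $\eta\to0$ and $n\eta^2=o(M)$. For a known first stage, the upper and lower bounds meet.

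**Corollary 7.** *Let $d\ge2$, assume (G1)–(G3), and take partitions as in Theorem 6. For the library $\{0,1\}^m$ and $3\le T\le2^m$,*
$$\lim_{\tau\to0}\ \lim_{M\to\infty}\ \lim_{n\to\infty}\ \frac{\pi n\,R_T(n,M)}{\sigma^2M}=\frac{T-1}{T-2},$$
*where each inner limit may be read as an upper or a lower limit.*

*Proof.* For the upper bound take $\eta=0$. The function $\mu$ is 3-Lipschitz in $x$. Clipped averages over a slowly refining grid, computed from $o(n)$ held-out units, therefore give $\mathbb E\rho^2\to0$ uniformly over $\mathcal P$. Apply Theorem 6.

For the lower bound, choose the $\psi_i$ in the proof of Theorem 5 with supports within $\tau$ of $K$. Then $v_s=0$ unless $W_s$ is within $CL\tau$ of $K$. By Jensen's inequality, $n\mathcal E$ in (13) may be multiplied by the probability of this event. That probability tends to $\pi$ as $\tau\to0$. Finally let $L\to\infty$. ∎

Two drugs tested separately against a control thus have efficiency $1/2$. Adding their combination raises it to $2/3$, although in the linear model the combination identifies nothing new. In this limit, neither adaptive selection nor a search for dissimilar drugs improves on equal allocation. When $K$ carries nearly all the baseline mass, Theorem 5 shows that stronger drugs can gain almost nothing either. The order of limits matters here: the sample size grows and the partition is refined before the dose shrinks.

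## 5 High-Dimensional Treatments

The value in Corollary 7 is free of the dimension, but it is asymptotic, and the constant in Theorem 2 is not explicit. We now give a bound that is polynomial in $d$. Let
$$\alpha_1(x)=A_1x,\qquad\alpha_2(x)=A_2x,\qquad\alpha_3(x)=b,$$
where $A_1,A_2$ are symmetric with operator norm at most one, and $|b|\le1$. All three fields are gradients.

Put $S=A_1A_2-A_2A_1$, a skew-symmetric matrix. Let $\Sigma$ be the zero set of the polynomial
$$\operatorname{disc}(A_1)\cdot\det(S^\top S+A_1S^\top SA_1)\cdot\det(b,Sb,\dots,S^{d-1}b),$$
where $\operatorname{disc}$ is the discriminant of the characteristic polynomial. Let $\kappa$ be the Euclidean distance from $(A_1,A_2,b)$ to $\Sigma$, capped at one. Distances between matrices are measured in the Frobenius norm.

This polynomial has degree $O(d^2)$ and is not identically zero. Indeed, if $A_1=\operatorname{diag}(\lambda_i)$ with distinct entries, then $S_{ik}=(\lambda_i-\lambda_k)(A_2)_{ik}$ can be any skew-symmetric matrix. Choose one with simple spectrum whose kernel contains no coordinate vector, and choose $b$ cyclic for it.

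Random instruments are far from $\Sigma$. A uniform point of a ball of radius $\varrho$ in $\mathbb R^k$ lies within $t\varrho$ of the zero set of a nonzero polynomial of degree $D$ with probability $O(kDt)$ (Basu and Lerario, 2023, Theorem 1.1). So if the instruments are drawn uniformly from any ball of admissible parameters of radius $\varrho\le1$, then $\kappa\ge c\,\varepsilon\varrho\,d^{-4}$ with probability at least $1-\varepsilon$.

Write $\mathbb B_r$ for the centered ball of radius $r$. The ball $\mathbb B_{1-1/d}$ has at least a quarter of the volume of $\mathbb B_1$.

**Theorem 8.** *There is an absolute constant $c_0$ with the following property. For these three instruments, if $d\ge2$, $\kappa>0$ and $\tau\le(\kappa/d)^{c_0}$, then every $h\in L^2_{\rm loc}(\mathbb R^d)$ satisfies*
$$\inf_c\|h-c\|_{\mathbb B_{1-1/d}}\le\frac{(d/\kappa)^{c_0}}\tau\sum_{j=1}^3\|\Delta_jh\|_{\mathbb B_1}.$$

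*Proof.* We write $P$ for a power of $d/\kappa$ with an absolute exponent, which may change from line to line. We assume $\tau\le1/P$ and put $\mathcal D=\tau^{-1}\sum_j\|\Delta_jh\|_{\mathbb B_1}$.

*Step 1: two consequences of the distance to $\Sigma$.* For a unit vector $\xi$, let $r_j=A_j\xi-(\xi^\top A_j\xi)\xi$. The matrices $A_j-r_j\xi^\top-\xi r_j^\top$ have the common eigenvector $\xi$, so the second factor vanishes for them. Hence
$$\sum_{j=1}^2\big(|A_j\xi|^2-(\xi^\top A_j\xi)^2\big)=|r_1|^2+|r_2|^2\ge\kappa^2/2.\tag{14}$$

The eigenvalues of $A_1$ are $\kappa$-separated. So any skew-symmetric change of $S$ of size below $\kappa^2$ comes from a change of $A_2$ of size below $\kappa$. A skew-symmetric matrix with a repeated eigenvalue has no cyclic vector. It follows that the eigenvalues $i\omega_k$ of $S$ are $\kappa^2/2$-separated. Likewise, $b$ has a component of modulus at least $\kappa/2$ along each unit eigenvector of $S$. Otherwise, deleting its component in the corresponding real invariant plane or line would move the parameters into $\Sigma$ by less than $\kappa$.

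Thus $\xi^\top e^{tS}b=\sum_kc_ke^{i\omega_kt}$ with $\sum_k|c_k|^2\ge\kappa^2/4$. Average its square over $|t|\le t_*:=4d/\kappa^2$. Each cross term is at most $|c_kc_l|/(2d)$, so the average is at least $\kappa^2/8$. We conclude that
$$\max_{|t|\le t_*}|\xi^\top e^{tS}b|\ge\kappa/3\quad\text{for every unit vector }\xi.\tag{15}$$

*Step 2: translations.* Let $s_0$ be a small multiple of $\tau$, and put $G_j=(I+\tau A_j)^{s_0/\tau}$. In operator norm, with an absolute constant,
$$G_1G_2G_1^{-1}G_2^{-1}=e^{s_0^2S}+O(s_0^3).$$
The matrices $e^{tS}$ are orthogonal. So for $|t|\le t_*$, an integer power $L_t$ of this commutator is within $O(t_*s_0)$ of $e^{tS}$. Every consecutive subproduct of $L_t^{\pm1}$ is equally close to an orthogonal matrix. Take $s_0$ of size $1/P$, so that these errors are at most $\kappa/(20d)$. Each $L_t$ is then a product of at most $P/\tau$ maps $\Phi_1^{\pm1},\Phi_2^{\pm1}$.

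By (15), the convex hull of the finitely many vectors $\pm L_tb$ contains $\mathbb B_{\kappa/4}$. Let $|y|\le\ell:=\kappa/(80d)$. By Carathéodory's theorem, $y=\sum_{i=0}^dc_iL_{t_i}b$ with $\sum_i|c_i|\le1/(20d)$. Round each $c_i$ toward zero to a multiple $n_i\tau$ of the dose. The composition of the maps $L_{t_i}\Phi_3^{n_i}L_{t_i}^{-1}$ is exactly the translation by a vector $y'$ with $|y'-y|\le2d\tau$.

This composition has at most $P/\tau$ steps. Its partial compositions map $\mathbb B_{1-1/(2d)}$ into $\mathbb B_1$ and have Jacobians in $[1/2,2]$. Telescoping gives
$$\|h(\cdot+y')-h\|_{\mathbb B_{1-1/(2d)}}\le P\mathcal D.\tag{16}$$

*Step 3: the boundary layer.* Put $r=1-1/d$ and $\ell'=\ell/(8\sqrt d)$. A point $x$ with $r\le|x|\le r+\ell'$ has a coordinate of size at least $1/(2\sqrt d)$. One of the $2d$ translations $\pm\ell e_k$ then reduces $|x|$ by at least $2\ell'$, and its approximation from Step 2 carries $x$ into $\mathbb B_r$. Hence, for every $c$,
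$$\|h-c\|_{\mathbb B_{r+\ell'}}\le P\|h-c\|_{\mathbb B_r}+P\mathcal D.\tag{17}$$
We may assume that $h$ has mean zero and norm one on $\mathbb B_{r+\ell'}$. It remains to show that $\mathcal D\ge1/P$.

*Step 4: high frequencies.* Let $\chi$ be a smooth cutoff equal to one on $\mathbb B_{r+\ell'/4}$ and supported in $\mathbb B_{r+\ell'/2}$, with first and second derivatives at most $P$. Take parameters $\lambda\ge8/\ell'$ and $4d\tau\le s\le\ell'/16$. The factors $P$ below do not depend on them. Put
$$\varepsilon=s+\frac{\tau+\mathcal D}s,\qquad a_j(\xi)=\frac{\xi^\top A_j\xi}{|\xi|^2+\lambda^2}.$$
Write $\mathrm{Op}(a)$ for the Fourier multiplier with symbol $a$, and define
$$B_j=\chi\,\mathrm{Op}(a_j)\,\chi,\qquad B_{jk}=\chi\,\mathrm{Op}(a_j)\,(A_jx)_k\,\chi .$$
For $v(x)=Gx+c$ and $B=\chi_1\mathrm{Op}(a)\chi_2$, the map $\delta_v$ of Section 3.1 is given exactly by
$$\delta_vB=\chi_1\mathrm{Op}(G^\top\xi\cdot\nabla a)\chi_2-(V\chi_1)\mathrm{Op}(a)\chi_2-\chi_1\mathrm{Op}(a)(V\chi_2)-(\operatorname{tr}G)B .$$
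Linear vector fields in $\xi$ commute with the rescaling by $\lambda$. So for $B\in\{B_j,B_{jk}\}$ and affine $v,v'$ with coefficients of norm at most two, the operators $B$, $\delta_vB$ and $\delta_{v'}\delta_vB$ have norm at most $P$. Integrating (6) twice, as before, gives
$$|\langle(\delta_vB)h,h\rangle|\le P\big(t+t^{-1}\|h\circ(\mathrm{id}+tv)-h\|_{\operatorname{supp}\chi}\big)$$
in the two cases we need. The first is $v=\alpha_j$ with $t=\tau$. The second is the constant field $v=y'/s$ with $t=s$, where $y'$ approximates $se_k$ as in (16). Since $|y'/s-e_k|\le2d\tau/s$, we obtain
$$|\langle(\delta_{\alpha_j}B_j)h,h\rangle|+|\langle(\delta_{e_k}B_{jk})h,h\rangle|\le P\varepsilon.$$
On the other hand, $[\mathrm{Op}(a),x_l]=-i\,\mathrm{Op}(\partial_la)$ yields
$$\delta_{\alpha_j}B_j-\sum_k\delta_{e_k}B_{jk}=\chi\,\mathrm{Op}(A_j\xi\cdot\nabla a_j)\,\chi-i\sum_{k,l}(A_j)_{kl}(\partial_k\chi)\,\mathrm{Op}(\partial_la_j)\,\chi .$$
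The last sum has norm at most $P/\lambda$, because $|\nabla a_j|\le2/\lambda$. By (14),
$$\sum_jA_j\xi\cdot\nabla a_j=2\sum_j\Big(\frac{|A_j\xi|^2}{|\xi|^2+\lambda^2}-\frac{(\xi^\top A_j\xi)^2}{(|\xi|^2+\lambda^2)^2}\Big)\ge\frac{\kappa^2|\xi|^2}{|\xi|^2+\lambda^2}.$$
Together these give
$$\int\frac{|\xi|^2}{|\xi|^2+\lambda^2}\,|\widehat{\chi h}(\xi)|^2\,d\xi\le P(\varepsilon+1/\lambda).\tag{18}$$

*Step 5: low frequencies.* Let $k_\lambda$ be a product of one-dimensional mollifiers, supported in $\mathbb B_{1/\lambda}$, and put $H=k_\lambda*(\chi h)$. The multiplier of this convolution differs from one by at most $\min(2,|\xi|/\lambda)$. So (18) gives $\|\chi h-H\|^2\le P(\varepsilon+1/\lambda)$.

The first and second derivatives of $H$ have $L^2$ norm at most $P\lambda^2$. For $y'$ approximating $se_k$, (16) gives $\|H(\cdot+y')-H\|_{\mathbb B_r}\le P\mathcal D$. By Taylor's formula, $\|\nabla H\|_{\mathbb B_r}\le P\lambda^2\varepsilon$. The Poincaré constant of a ball of radius at most one is at most one. With (17) we arrive at
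$$1\le P\big(\lambda^{-1/2}+\varepsilon^{1/2}+\lambda^2\varepsilon\big).$$
Take $\lambda$ to be a power of $d/\kappa$ that makes the first term at most $1/2$. Then $\varepsilon\ge1/P_1$ for a fixed power $P_1$, which we may take as large as needed. Set $s=1/(3P_1)$. For $\tau\le s^2$, the definition of $\varepsilon$ forces $\mathcal D\ge s^2$. ∎

To use this bound, assign $Z$ uniformly to the control and the three single instruments. For a function $h$ put
$$\tilde h(w,z)=h(\Phi_zw)-\tfrac14\sum_{z'}h(\Phi_{z'}w),$$
where the sum runs over these four experiments. This centering follows Robinson (1988).

**Corollary 9.** *In the setting of Theorem 8, let the maps $\Phi_z$ be known, let $|Y|\le1$, and let $W$ have density at least $p_0/|\mathbb B_1|$ on $\mathbb B_1$. Suppose $f$ belongs to a finite class $\mathcal F$ of measurable functions bounded by one. Let $\hat f$ minimize $\sum_i(Y_i-\tilde h(W_i,Z_i))^2$ over $h\in\mathcal F$. With probability at least $1-\varepsilon$,*
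$$\operatorname{Var}_U\big(\hat f(U)-f(U)\big)\le C\,\frac{(d/\kappa)^{2c_0}}{p_0\tau^2}\cdot\frac{\log(|\mathcal F|/\varepsilon)}n,$$
*where $U$ is uniform on $\mathbb B_{1-1/d}$ and $C$ is absolute.*

*Proof.* By (2), $\mathbb E[Y-\tilde f\mid W,Z]$ depends only on $W$, while $\mathbb E[\tilde h-\tilde f\mid W]=0$. The excess loss $(Y-\tilde h)^2-(Y-\tilde f)^2$ therefore has mean $\mathbb E(\tilde h-\tilde f)^2$. Its absolute value is at most $6|\tilde h-\tilde f|$. By Bernstein's inequality and a union bound, the mean excess loss of $\hat f$ is at most $C\log(|\mathcal F|/\varepsilon)/n$ with the stated probability. This mean is also at least $c\,p_0|\mathbb B_1|^{-1}\sum_j\|\Delta_j(\hat f-f)\|_{\mathbb B_1}^2$ for an absolute $c>0$. Apply Theorem 8. ∎

The last factor is the usual bound for unconfounded regression over $\mathcal F$. At the dose $\tau=(\kappa/d)^{c_0}$, the remaining factor is polynomial in $d$, $1/\kappa$ and $1/p_0$, whatever the class. For $W\sim\mathcal N(0,I/d)$, Stirling's formula gives $p_0\ge c/\sqrt d$.

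## 6 Conclusion

When instruments act invertibly and their effect depends generically on the state of the unit, the number of experiments need not grow with the number of treatments. Three experiments give stable identification at small doses. A budget of $T$ experiments has the exact limiting efficiency $(T-2)/(T-1)$ for fine partitions. Four experiments with known random affine instruments cost only a polynomial factor in the dimension.

These results have clear limits. The model excludes fresh treatment noise after the instrument acts, and it requires an identified first stage. The positive results cover small doses and $d\ge2$. We have not determined how fine a partition must be for Corollary 7 to be accurate. The exponent in Theorem 8 is not optimized, and Corollary 9 addresses neither computation nor an estimated first stage. Finding the true polynomial order in $d$ is the natural next question.

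## References

Ailer, E., Hartford, J., and Kilbertus, N. (2023). Sequential underspecified instrument selection for cause-effect estimation. *ICML*. arXiv:2302.05684.

Ailer, E., Dern, N., Hartford, J., and Kilbertus, N. (2024). Targeted sequential indirect experiment design. *NeurIPS*. arXiv:2405.19985.

Bailey, R. A. and Cameron, P. J. (2011). Using graphs to find the best block designs. arXiv:1111.3768.

Basu, S. and Lerario, A. (2023). Hausdorff approximations and volume of tubes of singular algebraic sets. *Math. Ann.* 387.

Bourgain, J. and Yehudayoff, A. (2013). Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.* 23.

Boutonnet, R., Ioana, A., and Salehi Golsefidy, A. (2017). Local spectral gap in simple Lie groups and applications. *Invent. Math.* 208.

Centorrino, S., Fève, F., and Florens, J.-P. (2019). Iterative estimation of nonparametric regressions with continuous endogenous variables and discrete instruments. arXiv:1905.07812.

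Chandak, Y., Shankar, S., Syrgkanis, V., and Brunskill, E. (2024). Adaptive instrument design for indirect experiments. *ICLR*.

Coifman, R. and Meyer, Y. (1978). Commutateurs d'intégrales singulières et opérateurs multilinéaires. *Ann. Inst. Fourier* 28.

DeWitt, J. and Dolgopyat, D. (2025). Conservative coexpanding on average diffeomorphisms. arXiv:2503.06855.

D'Haultfœuille, X. and Février, P. (2015). Identification of nonseparable triangular models with discrete instruments. *Econometrica* 83.

Gunsilius, F. (2026). A condition for the identification of multivariate models with binary instruments, with corrigendum and addendum. arXiv:2607.01429.

Hütter, J.-C. and Rigollet, P. (2021). Minimax estimation of smooth optimal transport maps. *Ann. Statist.* 49.

Lobry, C. (1972). Une propriété générique des couples de champs de vecteurs. *Czechoslovak Math. J.* 22.

Lyons, R. and Peres, Y. (2016). *Probability on Trees and Networks*. Cambridge University Press.

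Margulis, G. A. (1973). Explicit constructions of concentrators. *Problemy Peredachi Informatsii* 9.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71.

Newey, W. K., Powell, J. L., and Vella, F. (1999). Nonparametric estimation of triangular simultaneous equations models. *Econometrica* 67.

Pfister, N. and Peters, J. (2022). Identifiability of sparse causal effects using instrumental variables. *UAI*.

Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56.

Saengkyongam, S., Henckel, L., Pfister, N., and Peters, J. (2022). Exploiting independent instruments: identification and distribution generalization. *ICML*.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

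Tjur, T. (1991). Block designs and electrical networks. *Ann. Statist.* 19.

Torgovitsky, A. (2015). Identification of nonseparable models using instruments with small support. *Econometrica* 83.

## A Proof of Proposition 1

We use a dimension count, as Lobry (1972) did for (G1) with unrestricted vector fields. Let $F(y,\xi)$ be smooth on an open subset of $\mathbb R^k\times\mathbb R^q$. The zeros of $F$ at which $\partial_\xi F$ has rank above $k$ are covered by countably many submanifolds of dimension $q-1$. Hence almost no $\xi$ admits such a zero.

In each application we condition on the coefficients of high degree. Since $\zeta>0$ on $\Omega$, polynomials of a sufficiently large fixed degree let us prescribe the derivatives of the perturbing potential, up to a given order, at a given number of distinct points.

**Condition (G1).** The map $(\alpha_1(x),\alpha_2(x))$ has rank $2d>d$ in the coefficients. So the two fields almost surely have no common zero in $\Omega$.

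Where $a=\alpha_1(x)\ne0$, consider the $d\times2d$ matrix with columns $\operatorname{ad}_{\alpha_1}^i\alpha_2(x)$ for $0\le i<2d$. Column $i$ equals $\partial_a^i\alpha_2(x)$ plus terms with fewer derivatives of $\alpha_2$. Add to $\alpha_2$ the gradient of a potential with Taylor polynomial $(a\cdot y)^i(c\cdot y)$ at $x$. This leaves the earlier columns unchanged. It changes column $i$ by $i!\,|a|^{2i}c$ if $c\perp a$, and by $(i+1)!\,|a|^{2i}a$ if $c=a$. The matrix is therefore a submersion in the coefficients.

Matrices of rank $r<d$ form a manifold of codimension $(d-r)(2d-r)>d$, so they are almost surely avoided. The same argument applies where $\alpha_2(x)\ne0$.

**Condition (G2).** Consider the gradient fields
$$v_1=\sum_i3^ix_i\partial_i,\qquad v_2=\Big(1+\sum_kx_k\Big)\sum_i\partial_i .$$
The field $v_2$ is the sum of the fields $\partial_i$, the fields $x_k\partial_i$ with $k\ne i$, and $\sum_ix_i\partial_i$. These are eigenvectors of $\operatorname{ad}_{v_1}$ with the pairwise distinct eigenvalues $-3^i$, $3^k-3^i$ and $0$. So each of them lies in the Lie algebra generated by $v_1,v_2$, which therefore consists of all affine fields.

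Choose $d+d^2$ iterated brackets that form a basis of it. For a general pair of fields, take the determinant of the values and first derivatives of these brackets at a fixed $x_0\in\Omega$. It is a homogeneous polynomial in finitely many derivatives of the pair at $x_0$, and it is nonzero at $(v_1,v_2)$. It is thus nonzero at any fixed pair plus $t(v_1,v_2)$, for large $t$. Hence it is a nonzero polynomial in the coefficients of low degree, and it is almost surely nonzero.

**Condition (G3).** Take a cycle with distinct baseline vertices $w_1,\dots,w_\ell\in\Omega$, which enters $w_i$ by the label $z_i$ and leaves it by $z_i'\ne z_i$. Its treatment vertex $x=\Phi_{z_1}w_1$ is a fixed point of
$$\Gamma=\Phi_{z'_\ell}\Phi_{z_\ell}^{-1}\cdots\Phi_{z'_1}\Phi_{z_1}^{-1}.$$
Put $F(x,\tau,\xi)=(\Gamma(x)-x,\ D\Gamma(x)-I)$.

Choose a coordinate $j$ in which $z_1$ and $z_1'$ differ. Perturb $\alpha_j$ by a gradient $\beta$ whose value and derivative vanish at $w_2,\dots,w_\ell$. Exactly one of the two factors at $w_1$ involves $\alpha_j$. Up to terms vanishing to second order at $x$, the first variation of $\Gamma(y)$ is therefore $H(y)\beta(\Phi_{z_1}^{-1}y)$, where $H(y)$ is an invertible matrix. The value of $\beta$ at $w_1$ is arbitrary, and its derivative there is an arbitrary symmetric matrix. So $\partial_\xi F$ has rank at least $d+d(d+1)/2>d+1$.

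By the dimension count, almost surely $D\Gamma(x)\ne I$ at every such cycle, simultaneously for all small $\tau>0$. For each $\tau$, the fixed points with $D\Gamma(x)\neq I$ lie in countably many hypersurfaces. There are countably many sequences of labels, so (G3) follows. ∎
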